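# The Computational Limit of Exact Reconstruction Under Null-Space Profile Conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The global minimizer of the log-sum penalty reconstructs a sparse signal whenever the null space of the measurement matrix contains no sufficiently sparse vector. This paper determines when a hypothesis of this kind also permits reconstruction in polynomial time. We treat signals with $\alpha n$ nonzero entries and any closed condition, taken with a small tolerance, on the distribution of the magnitudes of the entries of null vectors. For each condition we give a variational formula for a threshold $\alpha^*$. Below it, a deterministic polynomial-time algorithm reconstructs every signal exactly. Above it, no polynomial-time algorithm does so, assuming the randomized exponential time hypothesis. For null spaces with nearly Gaussian vectors, $\alpha^*$ lies between $0.303$ and $0.318$, whereas $\ell_1$-minimization stops at $0.239$ and uniqueness holds up to $1/2$. Under a fourth-moment condition, $\alpha^*$ equals the uniqueness threshold.**

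***Index Terms*—Compressed sensing, computational complexity, log-sum minimization, null space, robust regression.**

## I. Introduction

Compressed sensing asks for a $K$-sparse vector $x\in\mathbb R^n$, given a matrix $A$ and the measurements $y=Ax$. Equivalently, one must correct $K$ adversarial errors in the real code $\ker A$ [2]. The standard efficient method is $\ell_1$-minimization, whose sharp restricted isometry condition is known [4]. A popular alternative [3] is

$$\min_z\ \sum_{i=1}^n\log(|z_i|+\epsilon)\quad\text{s.t.}\quad Az=y. \tag{1}$$

Shen, Fang and Li [1] proved that the global minimizer of (1) equals $x$ for small $\epsilon$ whenever $\delta_{3K}<1$. Their proof uses $A$ only through a lemma which says that null vectors cannot concentrate on few coordinates. They also point out that reweighting need not find this minimizer, and they suggest restarts and a decreasing $\epsilon$. This leaves a basic question: which spreading properties of the null space allow $x$ to be *computed*?

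We answer this question for $K$ proportional to $n$. The answer covers every closed condition on the histogram of a null vector, provided that the condition is imposed with a small tolerance. Apart from non-uniqueness there is exactly one obstruction, and it is described by three scalar random variables. The negative half of the result assumes the randomized exponential time hypothesis (rETH): for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $2^{cN}$.

Earlier sharp thresholds concern particular decoders. For low-rate Gaussian codes, $\ell_1$-minimization corrects a fraction $0.239$ of errors [5], [7]. The global $\ell_p$-minimizer corrects a fraction tending to $1/2$ as $p\to0$ [6]. Sufficient conditions for efficient decoding use energy spreading [8] or certifiable moment bounds [9]. Lower bounds for sparse regression in terms of conditioning appear in [10]–[12], and the hardness of measuring how spread a subspace is was studied in [13], [14]. To our knowledge, none of these works locates the limit of all efficient decoders under a given null-space condition.

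Our statement is in the spirit of Raghavendra's theorem on constraint satisfaction [15], and the obstruction resembles moment matching in statistical query bounds [16]. The algorithm combines weak regularity [17] with subspace enumeration [18]. The last step of the reduction uses linear forms and the central limit theorem, as in [19].

## II. Condition for Efficient Exact Reconstruction

On $\mathbb R^n$ we use $\langle h,g\rangle=\frac1n\sum_ih_ig_i$ and $\|h\|^2=\langle h,h\rangle$. The *profile* of $h\ne0$ is the empirical distribution of the numbers $|h_i|/\|h\|$.

Let $\mathcal M$ be the set of probability laws on $[0,\infty)$ with second moment at most one, equipped with the Wasserstein-1 distance $d_W$. This space is compact, and convergence in it is weak convergence. A *profile condition* is a nonempty closed set $\mathcal P\subseteq\mathcal M$. A rational matrix $A$ is *$(\mathcal P,\eta)$-admissible* if the profile of every nonzero null vector lies within distance $\eta$ of $\mathcal P$.

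Real random variables $(H,M,S)$ with $S\ge0$ form an *obstruction* for $\mathcal P$ if

$$\mathbb E[H\mid M,S]=0,\qquad \mathbb E[H^2\mid M,S]\le S^2,\qquad \mathbb ES^2\le1, \tag{2}$$

and if, for an independent standard Gaussian $Z$,

$$\operatorname{Law}\,|H\cos\theta+SZ\sin\theta|\in\mathcal P\qquad\forall\theta. \tag{3}$$

Define

$$\alpha_0\triangleq\tfrac12\min_{\mu\in\mathcal P}\mu\big((0,\infty)\big),\qquad \alpha_1\triangleq\inf_{\text{obstructions}}\Pr(H\ne M),\qquad \alpha^*\triangleq\min\{\alpha_0,\alpha_1\},$$

with $\alpha_1=1$ if no obstruction exists. Throughout, $\mathcal P$ and $\alpha\in(0,1)$ are fixed, and $K=\lfloor\alpha n\rfloor$.

*Theorem 1:* If $\alpha<\alpha^*$, there are $\eta>0$ and a deterministic polynomial-time algorithm that returns $x$ from $(A,Ax)$ for every $(\mathcal P,\eta)$-admissible $A$ and every rational $K$-sparse $x$.

*Theorem 2:* Let $\eta>0$.

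1. If $\alpha>\alpha_0$, then for all large $n$ some $(\mathcal P,\eta)$-admissible matrix maps two distinct $K$-sparse vectors to the same measurements.
2. If $\alpha>\alpha_1$ and rETH holds, no randomized polynomial-time algorithm returns $x$ from $(A,Ax)$ with probability at least $2/3$ for every $(\mathcal P,\eta)$-admissible $A$ and every rational $K$-sparse $x$.

*Corollary 1:*

1. If $\mathcal P=\{\operatorname{Law}|Z|\}$, then $\alpha_0=1/2$ and $0.303<\alpha^*<0.318$.
2. If $\mathcal P$ consists of the laws with second moment one and fourth moment at most $\kappa$, where $\kappa\ge1$, then $\alpha^*=\alpha_0=1/(2\kappa)$.

*Proof:* See Appendix IV. ■

*Remark 1:* Suppose that a decoder holds a feasible vector $z$. Then $H$ represents an entry of the error $x-z$, and $M$ the corresponding entry of $-z$, so $H=M$ off the support. The term $SZ$ represents a random null vector with matching variances. Conditions (2) and (3) say that the error can hide among such vectors without violating $\mathcal P$.

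*Remark 2:* Consider the Gaussian condition with small $\eta$. For $\alpha<1/3$, an admissible matrix has $\delta_{3K}<1$ once its rows are orthonormalized, so (1) is exact by [1]. Yet under rETH, for $0.318\le\alpha<1/3$, no polynomial-time scheme finds this minimizer on all such inputs, whatever its restarts or its schedule for $\epsilon$.

On the positive side, the usual net argument shows that a random null space of dimension $cn$ is admissible with high probability when $c$ is small. Theorem 1 therefore corrects $30.3\%$ adversarial errors in Gaussian codes of small positive rate, given to sufficient precision.

*Remark 3:* Suppose that $A$ has orthonormal rows. Then $\|Az\|_2^2\ge\lambda\|z\|_2^2$ holds for all $sn$-sparse $z$ exactly when every null vector has a fraction at least $\lambda$ of its energy outside any $sn$ coordinates. This is a profile condition, so the theorems give its threshold for all $s,\lambda\in(0,1)$. The same applies to lower bounds on the ratio $\|h\|_1/(\sqrt n\|h\|_2)$ over null vectors. The isometry constant of a matrix with arbitrary rows is not a profile condition, and we make no claim about its threshold.

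## III. Proof of Theorem 1

The main step finds a short list of directions, one of which correlates with the unknown error.

*Lemma 1:* Let $\alpha<\alpha_1$. There are $\eta,\gamma>0$, an integer $J$, and a polynomial-time procedure with the following property. Given a $(\mathcal P,\eta)$-admissible $A$ and a rational vector $u$, it outputs at most $J$ vectors of norm at most one, with a fixed common denominator. If $h\in\ker A$ satisfies $\frac12\le\|h\|\le1$ and $h-u$ is $K$-sparse, then $|\langle h,f\rangle|\ge\gamma$ for some output $f$.

*Proof:* See Appendix I. ■

Let $Q_\mu$ be the quantile function of $\mu$. The functional $\int_0^{1-2\alpha}Q_\mu$ is 1-Lipschitz for $d_W$, and it is positive on $\mathcal P$ because $\alpha<\alpha_0$. After decreasing $\eta$, it is at least some constant $\lambda>0$ on all profiles of null vectors. Every null vector $h$ is then at distance at least $\lambda\|h\|$ from the $2K$-sparse vectors. In particular, $x$ is the only $K$-sparse solution.

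Let $\tau(z)$ be the distance from $z$ to the $K$-sparse vectors. For every feasible $z$ we obtain

$$\lambda\|x-z\|\le\tau(z)\le\|x-z\|. \tag{4}$$

Suppose that $z\ne x$, and let $P$ be the orthogonal projection onto $\ker A$. For each power of two $\rho\in[\tau(z),2\tau(z)/\lambda]$, apply Lemma 1 to $u=-z/\rho$. Call the vectors $z\pm\gamma\rho Pf$ the *successors* of $z$. They are feasible, and their number is bounded by a constant.

By (4), for one value of $\rho$ the vector $h=(x-z)/\rho$ meets the hypotheses of the lemma. Some successor $z'$ therefore satisfies

$$\|x-z'\|^2\le\rho^2(\|h\|^2-\gamma^2)\le(1-\gamma^2)\|x-z\|^2 .$$

Expand the tree of successors to a constant depth at which some node has error at most $\frac\lambda2\|x-z\|$, and select the node that minimizes $\tau$. By (4), its error is at most $\frac12\|x-z\|$.

Start from the least-norm solution and repeat this halving step. After each step, try to solve the linear system on the $K$ largest coordinates of the iterate. By Cramer's rule, the initial error and the reciprocals of the nonzero entries of $x$ are at most exponential in a polynomial of the input length. Hence the attempt succeeds after polynomially many steps, and it returns $x$. Every iterate is the initial one plus $P$ applied to a rational vector of polynomial length, so the bit complexity is polynomial. ■

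## IV. Proof of Theorem 2

For the first part, choose $\mu\in\mathcal P$ with $\mu((0,\infty))<2\alpha$ and put $h_i=Q_\mu((i-1)/n)$, where $Q_\mu(0)=0$. Increase one entry until $\|h\|=1$, and perturb the nonzero entries to rational values. For large $n$, the vector $h$ is $2K$-sparse and its profile is within $\eta$ of $\mu$. Take $\ker A=\operatorname{span}h$, and write $h$ as a difference of two $K$-sparse vectors.

For the second part, we encode a formula in a subspace that has one sparse direction and is otherwise spread. The *energy* of a function on a set is the sum of its squared moduli there.

*Lemma 2:* Fix $\delta\in(0,\frac12)$ and $c\ge1$. Let $\ell$ be sufficiently large, let $q\in[\ell^5,2\ell^5]$ be prime, and let $D$ be a sufficiently large multiple of $2^\ell$. Put $d=5D+6\ell$, and let $\Pi$ be the set of lines through the origin of $\mathbb F_q^d$.

A randomized procedure maps any 3-CNF with $D\ell$ variables and at most $cD\ell$ clauses to a rational basis of a space $\mathcal W\subseteq\mathbb R^\Pi$. It runs in time $q^{O(D)}$, with an absolute implied constant. If the formula has exactly one satisfying assignment, then with probability at least $q^{-6D}$ we have $\mathcal W=\operatorname{span}(1_U)\oplus\mathcal W'$, where:

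- $U$ is the set of lines in a $4D$-dimensional subspace, from which the assignment can be read;
- with $k=|U|$, every $g\in\mathcal W'$ has at most a fraction $\delta$ of its energy on any $k/\delta$ lines.

*Proof:* See Appendix II. ■

*A finite model.* Fix an obstruction with $\Pr(H\ne M)<\alpha$. A finite model consists of a random type $T$ with finitely many values and, for each type, a number $M_T$ and a finitely supported mean-zero law $\nu_T$. All values and probabilities are rational. Let $S_T^2$ be the variance of $\nu_T$, and let $H'\sim\nu_T$. We can arrange that $\Pr(H'\ne M_T)<\alpha$, that $\mathbb ES_T^2$ is arbitrarily close to one, and that $(H',S_T)$ is arbitrarily close in law to $(H,S)$.

To do so, take as types the small cells of a large box of values of $(M,S)$, and set $H=M=0$ outside the box. In each cell, replace $H$ by one fixed approximation $M_T$ of $M$ when $H=M$. Otherwise clip $H$ at a high level and round it finely. By (2), the mean in the cell is nearly zero and the variance is nearly at most $S^2$. Make the probabilities rational, and subtract the mean from both $H$ and $M_T$. Raise the variance to nearly $S^2$ by mixing in a symmetric pair of huge values with tiny probability. Finally, add one type of tiny probability and huge variance to bring the total variance near one.

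The second moments are bounded, so we may fix a model for which $\operatorname{Law}|H'\cos\theta+S_TZ\sin\theta|$ is as close to $\mathcal P$ as desired, uniformly in $\theta$.

*A random linear form.* Apply Lemma 2 with small $\delta$ and $q\ge1/\delta$, and suppose that it succeeds. Let $\Lambda$ be the set of lines in a uniformly random subspace of dimension $d-4D+1$. Each line lies in $\Lambda$ with the same probability $\pi\le q^{1-4D}$. These events are pairwise negatively correlated, because $|\Lambda|$ is fixed and the linear group is transitive on pairs of distinct lines. By dimension, $\Lambda$ always meets $U$, and

$$1\le\mathbb E|\Lambda\cap U|=k\pi\le q/(q-1).$$

Thus $|\Lambda\cap U|=1$ with probability $1-O(\delta)$.

Draw $T$ and $\Lambda$ independently. Let $\xi\in\mathbb R^\Pi$ have independent $\nu_T$-distributed entries on $\Lambda$ and zeros elsewhere. Up to scaling, every nonzero $f\in\mathcal W$ has the form

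$$f=1_U\cos\theta+g\sin\theta,\qquad g\in\mathcal W',\quad \textstyle\sum_pg_p^2=k. \tag{5}$$

The set $U\cup\{p:g_p^2>2\delta\}$ has at most $k/\delta$ elements. Let $g'$ be the restriction of $g$ to this set, and put $g''=g-g'$. Then $\sum_p (g'_p)^2\le\delta k$, so $\mathbb E(\xi\cdot g')^2=O(\delta)$. The sum $\sum_{p\in\Lambda}(g''_p)^2$ has mean $1+O(\delta)$ and variance at most $\pi\sum_p(g''_p)^4=O(\delta)$.

Given $T$ and $\Lambda$, the variable $\xi\cdot g''$ is a sum of independent centered terms of size $O(\sqrt\delta)$, and it is independent of $\xi\cdot1_U$. By the central limit theorem, as $\delta\to0$,

$$\xi\cdot f\ \Longrightarrow\ H'\cos\theta+S_TZ\sin\theta,\qquad \mathbb E(\xi\cdot f)^2\to\mathbb ES_T^2, \tag{6}$$

uniformly over (5) and over $D$. Fix a sufficiently small $\delta$.

*The instance.* Draw $n=|\Pi|^7$ independent copies $(T_i,\xi_i)$, and let $R$ be the matrix with rows $\xi_i$. We use the following consequence of truncation and the Arzelà–Ascoli theorem.

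> (F) For every $\varepsilon>0$ there are finitely many bounded 1-Lipschitz functions with this property: two laws on $[0,\infty)$ with second moment at most two, whose integrals of these functions agree within $\varepsilon$, are within $3\varepsilon$ in $d_W$.

The vectors (5) are parametrized by a unit sphere of dimension less than $|\Pi|$. On this sphere $\xi\cdot f$ is bounded and Lipschitz, both with constant $O(|\Pi|)$. Apply Hoeffding's inequality on a net of mesh $|\Pi|^{-3}$, to the functions in (F) and to the square. With probability $1-o(1)$, the empirical law and second moment of $|Rf|$ are uniformly close to those of $|\xi\cdot f|$.

By (6), $R$ is then injective on $\mathcal W$, and any rational $A$ with $\ker A=R\mathcal W$ is $(\mathcal P,\eta)$-admissible. Put

$$z_i=-M_{T_i},\qquad y=Az,\qquad x=z+R1_U .$$

The pair $(A,y)$ is computed without knowing $U$, and $Ax=y$. The entries of $x$ are independent, and each is nonzero with probability bounded strictly below $\alpha$. Hence $x$ is $K$-sparse with probability $1-o(1)$. From $x$ we recover $1_U$ by linear algebra, and then the assignment.

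*The contradiction.* Suppose that a polynomial-time decoder exists. Run it with a time cutoff on $q^{O(D)}$ independent instances, and check every resulting assignment. This solves uniquely satisfiable formulas with $N=D\ell$ variables and at most $cN$ clauses in time $2^{O(N\log\ell/\ell)}$. Other values of $N$ are handled by adding forced variables.

For any $\varepsilon>0$, the sparsification lemma [21] writes a 3-CNF, in time $2^{\varepsilon N}\operatorname{poly}(N)$, as a disjunction of at most $2^{\varepsilon N}$ 3-CNFs on the same variables with $O_\varepsilon(N)$ clauses each. Since $\ell$ is arbitrary, 3-SAT with at most one solution is solvable in randomized time $2^{\varepsilon N}$ for every $\varepsilon>0$. By [20], the same then holds for 3-SAT, contrary to rETH. ■

## V. Conclusions

At linear sparsity, and assuming rETH, the number $\alpha^*$ separates the profile conditions that permit efficient exact reconstruction from those that do not. For Gaussian profiles, a definite part of the advantage of nonconvex penalties over $\ell_1$-minimization can be attained efficiently, and the rest cannot. We have not treated the boundary case $\alpha=\alpha^*$ or evaluated the Gaussian threshold exactly. The constants in the algorithm are far too large for practical use.

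## Appendix I: Proof of Lemma 1

*Approximate obstructions.* Call $(H,M,S)$, together with a finite partition $\mathcal G$, an *$\varepsilon$-obstruction* if:

- (a) $M$ and $S\ge0$ are $\mathcal G$-measurable, and $\mathbb EH^2,\mathbb ES^2\le1$;
- (b) $\Pr(|H-M|>\varepsilon)\le\alpha$;
- (c) $\mathbb E\,|\mathbb E[H\mid\mathcal G]|\le\varepsilon$ and $\mathbb E(\mathbb E[H^2\mid\mathcal G]-S^2)_+\le\varepsilon$;
- (d) every law in (3) is within $\varepsilon$ of $\mathcal P$.

For some $\varepsilon>0$ none exists. Otherwise let $\varepsilon\to0$ and pass to a limit in law, allowing $M=\pm\infty$. For bounded continuous $\psi$, (c) and uniform integrability give $\mathbb EH\psi(M,S)=0$. For continuous $\psi\ge0$ with bounded support in $S$, Fatou's lemma gives $\mathbb EH^2\psi\le\mathbb ES^2\psi$. Thus (2) holds, and (3) holds because $\mathcal P$ is closed. The portmanteau theorem gives $\Pr(H\ne M)\le\alpha$. Replacing infinite values of $M$ by zero preserves these properties and contradicts $\alpha<\alpha_1$.

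Fix such an $\varepsilon$. Choose in turn a small $\delta=1/B$ with $B$ an integer, a large integer $r$, and a small $\gamma$. Put $\eta=\delta$ and $V=\ker A$. We view vectors as random variables of a uniform index $i$.

*The procedure.* If $\dim V<r$, output an orthonormal basis of $V$. Otherwise let $\mathcal K$ be the nonempty set of positive semidefinite $\Sigma$ with range in $V$, trace $n$, and operator norm at most $n/r$.

For $w\in[0,1]^n$, let $\bar\lambda(w)$ be the average of the $r$ largest eigenvalues of the form $v\mapsto\mathbb E\,wv^2$ on $V$. Then $\bar\lambda(w)=\max_{\Sigma\in\mathcal K}\mathbb E\,w_i\Sigma_{ii}$. For any vector $\sigma$, the minimax theorem gives

$$\min_{\Sigma\in\mathcal K}\mathbb E(\sigma_i-\Sigma_{ii})_+=\max_{w\in[0,1]^n}\big(\mathbb E\,w\sigma-\bar\lambda(w)\big). \tag{7}$$

Let $\tilde u$ be $u$ clipped to $[-B,B]$ and rounded to multiples of $\delta$. Let $\mathcal G_0$ be its partition into level sets. Given $\mathcal G_j$, branch over all $\mathcal G_j$-measurable $\sigma$ with entries in $\delta\mathbb Z\cap[0,B^2]$, and do the following.

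1. Find $\Sigma$ and $w$ whose objective values in (7) differ by at most $\delta$, with the entries of $w$ on a fixed grid.
2. Let $S_i$ be $\min\{\sqrt{\Sigma_{ii}},B\}$ rounded down to a multiple of $\delta^2$. Refine $\mathcal G_j$ by the level sets of $w$ and $S$ to obtain $\mathcal G_{j+1}$.
3. Output the indicators of the cells of $\mathcal G_{j+1}$, and the top $r$ eigenvectors of the form defined by $w$.

Stop at depth $B^6+1$. The numbers of branches and cells depend only on $\delta$. The semidefinite and spectral computations are needed only to fixed accuracy, so they take polynomial time. Rounding the outputs toward zero on a fine fixed grid only changes $\gamma$.

*Analysis.* Suppose that $|\langle h,f\rangle|<\gamma$ for every output $f$. Put $\bar h=h/\|h\|$, and let $H$ and $M$ be $\bar h$ and $\tilde u/\|h\|$ clipped to $[-B,B]$. Then $\mathbb E|H-\bar h|\le\delta$, and $|H-M|\le2\delta$ wherever $h_i=u_i$.

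Follow the branch on which $\sigma$ is always within $\delta$ of $\mathbb E[H^2\mid\mathcal G_j]$. These conditional expectations form a martingale bounded by $B^2$, so some increment has norm at most $\delta$. At that step put $\mathcal G=\mathcal G_{j+1}$. Then

$$\mathbb E\,\big|\sigma-\mathbb E[H^2\mid\mathcal G]\big|\le2\delta .$$

Properties (a) and (b) are immediate. Since the cell indicators were output, $\mathbb E|\mathbb E[H\mid\mathcal G]|\le\delta+2\gamma|\mathcal G|$. Since the eigenvectors were output,

$$\mathbb E\,wH^2\le\mathbb E\,w\bar h^2\le\bar\lambda(w)+4r\gamma^2 .$$

As $w$ is $\mathcal G$-measurable, step 1 now gives

$$\mathbb E(\sigma_i-\Sigma_{ii})_+\le\mathbb E\,w(\sigma-H^2)+\delta+4r\gamma^2\le3\delta+4r\gamma^2 .$$

Hence $\mathbb E(\mathbb E[H^2\mid\mathcal G]-S^2)_+\le7\delta+4r\gamma^2$, which proves (c).

For (d), draw $g\sim N(0,\Sigma)$ and put $v=\bar h\cos\theta+g\sin\theta\in V$. The variables $\|g\|^2$ and $\langle\bar h,g\rangle$ have means $1$ and $0$, and variances at most $2/r$. By the Gaussian Poincaré inequality, $\frac1n\sum_i\psi(|v_i|)$ has variance at most $1/r$ for every 1-Lipschitz $\psi$. By (F), for large $r$ some realization of $v$ has profile within $O(\delta)$ of

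$$\operatorname{Law}\,\big|\bar h_i\cos\theta+\sqrt{\Sigma_{ii}}\,Z\sin\theta\big| .$$

That profile is within $\eta$ of $\mathcal P$. Replacing $\bar h_i$ and $\sqrt{\Sigma_{ii}}$ by $H_i$ and $S_i$ costs another $O(\delta)$. We have produced an $\varepsilon$-obstruction, a contradiction. ■

## Appendix II: Proof of Lemma 2

In Appendices II and III, norms and inner products use counting measure, and Fourier transforms are unitary. A *cone* is a set invariant under nonzero scalars. Put $\varepsilon=\delta/20$, $C=2/\delta$, $L=2^\ell$ and $m=D/L$. We use two published facts.

- *Schwartz–Zippel:* a nonzero polynomial of degree at most three vanishes on at most a fraction $3/q$ of a vector space over $\mathbb F_q$.
- *Uniform uncertainty principle* [22], [23]: fix $\rho\in(0,1)$, and keep each frequency of a finite abelian group of order $n'$ independently with probability $\rho$. With probability tending to one as $n'\to\infty$, every function supported on at most $n'/\log^7n'$ points has at most a fraction $2\rho$ of its Fourier energy on the kept set.

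*Encoding.* Arrange the variables in $D$ rows of $\ell$ bits, split the rows into $m$ blocks of size $L$, and negate each variable at random. With probability $(L!/L^L)^m\ge e^{-D}$, the rows of the satisfying assignment are distinct within every block.

Let $E$ be the $D\times2\ell$ matrix whose rows in each block are $(e,\mathbf 1-e)$ for $e\in\{0,1\}^\ell$. Throughout, $X$ denotes a block-diagonal permutation matrix. Assignments with distinct rows in each block correspond bijectively to the matrices $XE$. Let $X^*$ encode the satisfying one.

The indicator that a clause is false is a product $(XE)_{t_1i_1}(XE)_{t_2i_2}(XE)_{t_3i_3}$, with literals repeated if necessary. Divide the clauses into at most $cD\ell/(q-1)+8\ell^3$ groups, each having fewer than $q$ clauses and a common triple $(i_1,i_2,i_3)$.

Write $w=(w^1,w^2,w^3)\in\mathbb F_q^{6\ell}$ and $b=(b^1,b^2,b^3)\in\mathbb F_q^{3D}$. Matrices act on each of the three parts. For group $j$, let $P_j(b)$ be the sum of $b^1_{t_1}b^2_{t_2}b^3_{t_3}$ over its clauses. The coefficient of $w^1_{i_1}w^2_{i_2}w^3_{i_3}$ in $P_j(XEw)$ counts the false clauses of the group. Choose a random trilinear form $R_j(w)$ in which this coefficient is zero. Then

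$$P_j(XEw)\equiv R_j(w)\ \text{ for all } j\quad\Longrightarrow\quad X=X^* . \tag{8}$$

Choose also uniformly random matrices $G$ and $Y$ over $\mathbb F_q$ with $\lceil D/\ell\rceil$ rows, having $D$ and $2\ell$ columns respectively. By the Gilbert–Varshamov argument, with probability $1-o(1)$ the code $\ker G$ has distance at least $\delta_0D$, where $\delta_0=\delta_0(\ell,q)>0$.

Finally, keep each element of $\mathbb F_q^{3D}$ with probability $\varepsilon/(2q)$, and let $\mathcal R$ be the cone generated by the kept elements. Apply the uncertainty principle to each of the $q-1$ dilates and take adjoints. With probability $1-o(1)$:

> (U) The Fourier transform of a function supported on $\mathcal R$ has at most a fraction $\varepsilon$ of its energy on any $q^{3D}/(3D\log q)^7$ points.

For large $\ell$ and $D$, the forms $R_j$ have at most $D$ coefficients in total, and $Y$ has at most $3D$ entries. The event that $\mathcal R$ contains all $q^{6\ell}$ vectors $X^*Ew$ has probability bounded below independently of $D$. Hence, with probability at least $q^{-6D}$, all the preceding events hold together with

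$$R_j(w)\equiv P_j(X^*Ew),\qquad Y=GX^*E .$$

We assume this from now on.

*The space.* Write $p=(v,a)\in\mathbb F_q^{2D}$ and $[p,p']=a\cdot a'-v\cdot v'$. Let $\Omega$ be the set of $(p,w,b)\in\mathbb F_q^d$ such that, in every block $\beta$,

$$\sum_{t\in\beta}a_t^2=\sum_{t\in\beta}v_t^2,\qquad \sum_{t\in\beta}a_t^3=\sum_{t\in\beta}v_t^3, \tag{9}$$

$$\sum_{t\in\beta}a_tb^i_t=\sum_{t\in\beta}v_t(Ew^i)_t\qquad(i=1,2,3), \tag{10}$$

and such that $P_j(b)=R_j(w)$ for all $j$, $Gb=Yw$, and $b\in\mathcal R$.

Let $\mathcal W_0$ consist of the real functions supported on $\Omega$ that are invariant under:

- nonzero scaling of $(w,b)$;
- nonzero scaling of any block $p_\beta$;
- the Fourier transform in any block $p_\beta$, taken with respect to $[\cdot,\cdot]$.

Let $\tilde f$ denote the Fourier transform of $f$ in $(w,b)$ only. Define $\mathcal W$ by viewing the functions $\tilde f$, $f\in\mathcal W_0$, as functions on $\Pi$. For scale-invariant functions, a character $\chi(t)$ may be replaced by its average $(q1_{t=0}-1)/(q-1)$. Both spaces therefore have rational bases computable in time $q^{O(D)}$.

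Put $\Gamma_X=\{(v,Xv)\}$ and $N_X=\{(w,XEw)\}$. In each block, $\Gamma_X$ is its own orthogonal complement. Hence the indicator $f^*$ of $\Gamma_{X^*}\times N_{X^*}$ lies in $\mathcal W_0$. Its transform is a multiple of the indicator of $\Gamma_{X^*}\times N_{X^*}^\perp$. This subspace has dimension $4D$, reveals $X^*$, and defines $U$.

Let $\mathcal W'$ be the image of $\mathcal W_0\cap(f^*)^\perp$. Any $k/\delta$ lines, together with the origin, form a cone of size at most $Cq^{4D}$. It therefore suffices to prove the following.

> *Claim.* If $f\in\mathcal W_0$ is a unit vector orthogonal to $f^*$, then $\tilde f$ has energy at most $\delta/2$ on every cone $\mathcal B$ with $|\mathcal B|\le Cq^{4D}$.

We need three lemmas, which are proved in Appendix III.

*Lemma 3:* An $L$-dimensional subspace of $\mathbb F_q^{2L}$ that satisfies (9) is the graph of a permutation matrix. Consequently, a $D$-dimensional subspace that satisfies (9) in all blocks is some $\Gamma_X$.

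*Lemma 4:* For all $C',\zeta>0$ there is $c'>0$ such that the following holds for all sufficiently large primes $q$ and all $D$. If a cone $B\subseteq\mathbb F_q^{2D}$ has at most $C'q^D$ elements and at least $\zeta q^{2D}$ orthogonal ordered pairs, then some $D$-dimensional subspace contains at least $c'q^D$ of its elements.

*Lemma 5:* Let $f\in\mathcal W_0$ be a unit vector, and let $\mathcal A\subseteq\mathbb F_q^{2D}$ satisfy $|\mathcal A|\le Cq^D(3D\log q)^7$. There is a function $b(p,w)$ such that the energy of $f$ on $\{p\in\mathcal A,\ b\ne b(p,w)\}$ is at most $\varepsilon+o(1)$, uniformly as $D\to\infty$.

*Proof of the Claim.* Let $\mathcal B_p$ be the slice of $\mathcal B$ at $p$. Call $p$ *light* if $|\mathcal B_p|\le q^{3D}/(3D\log q)^7$, *heavy* if $|\mathcal B_p|>\varepsilon q^{3D}$, and *medium* otherwise. The slices of $f$ and $\tilde f$ at $p$ have equal energy.

*Light slices.* Apply (U) to each $f(p,w,\cdot)$ and to the projection of $\mathcal B_p$ onto its last $3D$ coordinates. By Parseval's identity in $w$, light slices contribute at most $\varepsilon$.

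*Medium slices.* Their number satisfies the bound of Lemma 5. After discarding energy $\varepsilon+o(1)$, each of them has at most $q^{6\ell}$ nonzero values. The squared modulus of its transform is then at most $q^{-3D}$ times its energy. Medium slices thus contribute at most $2(\varepsilon+o(1))+2\varepsilon\le5\varepsilon$.

*Heavy slices.* Let $\mathcal Q=\{p:[p,p]=0\}$. Completing the square in a Gauss sum gives

$$q^{-2D}\sum_{p\in\mathcal Q}\chi([p,u])=q^{-1}1_{u=0}+q^{-D}\big(1_{u\in\mathcal Q}-q^{-1}\big).$$

Each slice $g=f(\cdot,w,b)$ is supported on $\mathcal Q$ and equals its own Fourier transform. For $p,p'\in\mathcal Q$, we have $p-p'\in\mathcal Q$ exactly when $[p,p']=0$. So for every real $z$ supported on $\mathcal Q$,

$$\langle g,z\rangle^2\le\|g\|^2\,\|\hat z1_{\mathcal Q}\|^2\le\|g\|^2\Big(\frac{\|z\|^2}{q}+q^{-D}\sum_{[p,p']=0}z(p)z(p')\Big). \tag{11}$$

The heavy points that satisfy (9) form a cone of size at most $(C/\varepsilon)q^D$. While this cone has at least $\varepsilon^2q^{2D}$ orthogonal pairs, remove from it the subspace supplied by Lemma 4. For large $q$, Schwartz–Zippel and Lemma 3 show that each removed subspace is some $\Gamma_X$. The number $J$ of removals is bounded in terms of $\delta$ alone.

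Let $B$ be the remaining cone. Taking $z=g1_B$ in (11) and applying Cauchy–Schwarz shows that the slices with $p\in B$ have total energy at most $\varepsilon+1/q$.

It remains to treat one graph $\Gamma_X$, in which all pairs are orthogonal. Take $z$ to be $g$ restricted to $\Gamma_X$, minus its mean there. Then (11) gives $\|z\|^2\le\|g\|^2/q$. If $b\ne XEw$, then (10) forces $g$ to vanish on a fraction at least $1-1/q$ of $\Gamma_X$. In that case the whole energy of $g$ on $\Gamma_X$ is at most $3\|g\|^2/q$.

Hence, up to an error of energy $3/q$, the restriction of $f$ to $p\in\Gamma_X$ equals

$$f_X=\psi(w)\,1_{\Gamma_X\times N_X},$$

where $\psi(w)$ is the mean of $f(\cdot,w,XEw)$ over $\Gamma_X$. Note that $q^D\|\psi\|^2\le1$. We have $|\hat\psi(u)|^2\le3\|\psi\|^2/q$ for every $u$:

- if $u\ne0$, because $\hat\psi$ takes the same value at all $q-1$ nonzero multiples of $u$;
- if $u=0$ and $X\ne X^*$, because by (8) and Schwartz–Zippel the support of $\psi$ has density at most $3/q$;
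- if $u=0$ and $X=X^*$, because $f\perp f^*$ gives $\hat\psi(0)=0$.

Every nonzero value of $\tilde f_X$ has the form $q^{-3D/2}\hat\psi(u)$, so $|\tilde f_X|^2\le3q^{-4D-1}$. Thus $\Gamma_X$ contributes at most $6(C+1)/q$ to the energy of $\tilde f$ on $\mathcal B$.

The total over all slices is at most $7\varepsilon+(1+6J(C+1))/q$. This is less than $\delta/2$ for large $\ell$. ■

## Appendix III: Proofs of Lemmas 3–5

*Proof of Lemma 3.* The subspace $\Gamma$ is isotropic and has half the ambient dimension, so $\Gamma=\Gamma^\perp$. Polarizing the cubic equation gives $[p\circ p',p'']=0$ on $\Gamma$, where $\circ$ is the entrywise product. Hence $\Gamma$ is closed under $\circ$.

By polynomial interpolation, $\Gamma$ contains the indicators of the nonzero level sets of its elements. It is therefore spanned by the indicators of $L$ disjoint sets. No such set is a singleton, since its indicator is isotropic. So all of them are pairs, and isotropy forces each pair to contain one $v$-coordinate and one $a$-coordinate.

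For the second statement, each block projection is isotropic and has dimension at most $L$. The subspace must then be the product of its projections. ■

*Proof of Lemma 4.* We follow the dependent random choice proof of the Balog–Szemerédi–Gowers theorem [25]. Put $s=q^D$ and $\gamma=\zeta^2/(32C'^3)$. Implied constants depend only on $C'$ and $\zeta$.

Let $N(p)$ be the set of elements of $B$ orthogonal to $p$. Since $B$ is a cone,

$$\sum_{u\in B}\chi([p,u])=\frac{q|N(p)|-|B|}{q-1}.$$

For large $q$, Parseval's identity shows that $R=\{p:|N(p)|\ge\gamma s\}$ has at most $4C's/\gamma^2$ elements.

Call an ordered pair in $B$ *bad* if it has fewer than $\gamma s$ common neighbors, and *good* otherwise. Let $e(u)$ count the bad pairs in $N(u)$. Then

$$\sum_{u\in B}\big(|N(u)|^2-16e(u)\big)\ge\frac{\zeta^2s^3}{C'}-16C'^2\gamma s^3=\frac{\zeta^2s^3}{2C'} .$$

So some $B_0=N(u)$ has size $\Omega(s)$ and contains at most $|B_0|^2/16$ bad pairs. Its elements with at most $|B_0|/4$ bad partners in $B_0$ form a cone $B_1$ with $|B_1|\ge3|B_0|/4$.

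Any $p,p'\in B_1$ have at least $|B_0|/2$ common good partners $p''$. Each gives a representation $p-p'=(p-p'')-(p'-p'')$ as a difference of two elements of $R$. Since $B_1=-B_1$, the sumset $2B_1=B_1+B_1$ has size at most $2|R|^2/|B_0|=O(s)$. The Plünnecke–Ruzsa inequality [25] then gives $|4B_1|\le(|2B_1|/|B_1|)^4|B_1|=O(s)$.

If $u\in3B_1\setminus2B_1$, the $q-1$ sets $B_1+\lambda u$ with $\lambda\ne0$ are disjoint subsets of $4B_1$. This is impossible for large $q$. Hence $3B_1\subseteq2B_1$, and $2B_1$ is a subspace containing $B_1$. Its size is a power of $q$ of order $s$, so its dimension is $D$. ■

*Proof of Lemma 5.* We use the entropic uncertainty principle with its equality case [24]. For a unit vector $g$ on a finite abelian group, the entropies of $|g|^2$ and $|\hat g|^2$ sum to at least the logarithm of the order of the group. Equality forces $|g|^2$ to be uniform on a coset of a subgroup.

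Fix $w$ with $f(\cdot,w,\cdot)\neq0$, and let $\nu$ be the law of $(p,b)$ proportional to $f(p,w,b)^2$. Given $b$ and the other blocks of $p$, the block $p_\beta$ has law $g^2$. Here $g$ is a scale-invariant unit vector that equals its Fourier transform and is supported on (9)–(10).

The entropy of $g^2$ is therefore at least $L\log q$. In the case of equality, $g^2$ is uniform on a scale-invariant coset of size $q^L$, which must be a subspace. By Lemma 3 this subspace is the graph of a permutation, and (10) then determines $b_\beta$ from $g^2$.

Now condition only on $p_1,\dots,p_{\beta-1}$. The law of $(p_\beta,b_\beta)$ lies in the convex hull of the laws $g^2\otimes\delta_{b_\beta}$ just described. This set is compact and does not depend on $f$, $\beta$ or $D$. By strict concavity, the entropy of $p_\beta$ is at least $L\log q$, with equality only if $b_\beta$ is deterministic.

Put $\delta_1=\delta_0/5$, and let $\hat b_\beta$ be the most likely value of $b_\beta$ given $p_1,\dots,p_{\beta-1}$. Call the block *uncertain* if the conditional probability of $b_\beta\ne\hat b_\beta$ is at least $\varepsilon\delta_1$. By compactness, uncertain blocks have conditional entropy at least $L\log q+c_1$, for some $c_1>0$ independent of $f$, $w$ and $D$.

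The terms $-\log\nu(p_\beta\mid p_1,\dots,p_{\beta-1})$, minus their conditional means, are martingale differences of bounded variance. By Chebyshev's inequality, outside an event of probability $o(1)$, having more than $\delta_1m$ uncertain blocks implies

$$\nu(p)\le q^{-D}e^{-c_1\delta_1m/2}.$$

The points of $\mathcal A$ with this property have total probability $o(1)$.

Among the blocks that are not uncertain, the expected number with $b_\beta\ne\hat b_\beta$ is at most $\varepsilon\delta_1m$. By Markov's inequality, this number exceeds $\delta_1m$ with probability at most $\varepsilon$.

Thus, outside an event of probability $\varepsilon+o(1)$, $p\in\mathcal A$ implies that $b$ and $\hat b$ differ in at most $2\delta_1m$ blocks. Distinct solutions of $Gb=Yw$ differ in at least $5\delta_1m$ blocks. So at most one solution is this close to $\hat b$, and we take it as $b(p,w)$. Summing over $w$ completes the proof. ■

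## Appendix IV: Proof of Corollary 1

In both parts, (3) with $\theta=0$ gives $\mathbb EH^2=1$. Hence $\mathbb E[H^2\mid M,S]=S^2$ and $\mathbb ES^2=1$.

*Gaussian profile, lower bound.* Clearly $\alpha_0=1/2$. Taking $\theta=\pi/2$ gives $\mathbb ES=1$, so $S=1$. Put

$$Q(t)=\tfrac89\big(\tfrac45-t\big)\big(t+\tfrac54\big),\qquad \psi(a)=\min\{1,(1+Q(a))_+\}\quad(a\ge0).$$

We have $Q(t)\le\psi(|t|)$ for all real $t$. Indeed, $Q<1$ everywhere, $Q\le0$ outside $[-\frac54,\frac45]$, and $1+Q(a)-Q(-a)=1-\frac45a$.

Let $Q_M=0$ if $|M|\le\frac45$, and $Q_M(t)=Q(t\operatorname{sign}M)$ otherwise. Then

$$1_{H=M}\le\psi(|H|)-Q_M(H).$$

Given $M$, the variable $H$ has mean zero and variance one, so $\mathbb EQ_M(H)=0$. With $\varphi$ the standard Gaussian density,

$$\Pr(H=M)\le\mathbb E\psi(|Z|)=\Pr\big(|Z|\le\tfrac54\big)+\tfrac{16}9\Big(\tfrac{17}{10}\varphi\big(\tfrac54\big)-\tfrac54\varphi\big(\tfrac45\big)\Big)=0.6969\ldots$$

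*Gaussian profile, upper bound.* For $a\in(0,1)$, define $t=t(a)>1$ by $t\varphi(t)=a\varphi(a)$. The inequality $\sinh u\ge u$ at $u=-2\log a$ gives $at\le1$.

Place mass $\omega=(t^2-1)/(t^2-a^2)$ at $a$, and the remaining mass on $\{-t,t\}$. The second moment is one. Since $at\le1$ is equivalent to $\omega a\le(1-\omega)t$, the remaining mass can be split so that the mean is zero.

Draw $M=a$ with density $2\varphi(a)/\omega$, draw $H$ from the law just described, and set $S=1$. The identity $(1-a^2)\varphi(a)\,da=(t^2-1)\varphi(t)\,|dt|$ shows that this density has total mass one and that $|H|$ is distributed as $|Z|$. After multiplying $(H,M)$ by a random sign, $H$ is standard Gaussian, so (3) holds. This obstruction has $\Pr(H\ne M)=\Pr(|Z|>1)=0.3173\ldots$

*Fourth moment.* By Cauchy–Schwarz, every $\mu\in\mathcal P$ satisfies $\mu((0,\infty))\ge1/\kappa$, with equality for a law on $\{0,\sqrt\kappa\}$. So $\alpha_0=1/(2\kappa)$.

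For an obstruction, (3) gives $\mathbb EH^4\le\kappa$ and $3\,\mathbb ES^4\le\kappa$. Put $p=\Pr(H\ne M\mid M,S)$, which is positive wherever $S>0$. Cantelli's inequality gives $(1-p)M^2\le pS^2$. Hence the event $H\ne M$ carries conditional second moment at least $(1-p)S^2$. By Cauchy–Schwarz,

$$\mathbb E[H^4\mid M,S]\ge S^4(1-p)^2/p\ge S^4(1/p-2).$$

It follows that $\mathbb E[S^4/p]\le5\kappa/3$, with the ratio taken as zero where $S=0$. Therefore

$$1=(\mathbb ES^2)^2\le\mathbb E[p]\,\mathbb E[S^4/p]\le\tfrac53\kappa\Pr(H\ne M),$$

and $\alpha_1\ge3/(5\kappa)>\alpha_0$. ■
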